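# Exact Lower-Bound Criteria for Multistage Mixed-Integer Distributionally Robust Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** Scenario grouping bounds a distributionally robust optimization (DRO) problem from below by solving smaller DRO problems and combining their optimal values. The available criteria are sufficient conditions for particular divergences. We consider finite scenario trees with positive nominal probabilities, and any convex $\phi$ that is finite on $(0,\infty)$ and vanishes only at 1. We give a necessary and sufficient condition on the radii for the two-stage bound to hold on all instances. Among divergences differentiable at 1, only the Cressie-Read family admits a criterion of the usual form $a+b+\gamma ab\le\rho$. In particular, a previously stated criterion for the J-divergence is false, and we find the exact one. For multistage problems, we give one convex program that yields a lower bound for every dissection of the tree, provided each subgroup uses radius zero above the nodes where the tree is cut, and at most the original radius at uncut nodes. The zero-radius condition cannot be dropped in general. For $\phi$-divergences, no nondecreasing rule using the same data gives a better bound. For the Wasserstein distance, the bound is sharp up to arbitrarily small perturbations of the subgroup distributions.

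**Keywords:** Multistage Distributionally Robust Optimization, Scenario Grouping, Phi-Divergences, Wasserstein Distance, Composition Inequalities.

## 1 Introduction

Multistage DRO models sequential decisions when the distribution of the data is only approximately known. With integer variables, even moderate scenario trees can be out of reach of exact methods. Lower bounds (LBs) are then needed to assess a feasible policy.

Bounds from scenario groups go back to Birge [3]. They were developed for mixed-integer and multistage problems in [16, 11]; see [12] for a survey. Mahmutoğulları, Çavuş and Aktürk [13] treated mean-CVaR objectives by composing a risk measure within the groups with another across the groups. Dual decomposition [10] also gives LBs, but it solves modified subproblems repeatedly. We consider schemes that solve each subproblem once.

The closest work is that of Bayraksan, Maggioni, Faccini and Yang [2]. They solve each subgroup with a radius at most $b$, and take the worst-case average of the optimal values over a ball of radius $a$. Their Propositions 1–5 give sufficient conditions on $a$, $b$ and the original radius $\rho$, for four types of $\phi$-divergence and for the Wasserstein distance. Their Propositions 6 and 7 give two multistage versions: a *first-level* scheme, proposed for arbitrary dissections, and a *multi-level* scheme for special disjoint ones. All references to [2] are to the version of May 20, 2023.

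This paper strengthens these results in three ways, under the assumptions of Section 2.

1. We find the exact radius criterion for every $\phi$, with overlapping groups allowed (Proposition 1 and Table 1). We also determine which $\phi$ admit positive radii at all, and which admit a criterion linear in $a$ (Proposition 4).
2. We give a multistage LB for every dissection, for both $\phi$-divergences and the Wasserstein distance, under a condition on the subgroup radii (Proposition 6). It dominates the multi-level scheme run with valid radii. The first-level scheme turns out to be invalid for general dissections (Example 3 and Proposition 8).
3. We prove that this LB is the best nondecreasing function of the subgroup values that uses the same data (Proposition 7). For the Wasserstein distance this holds up to arbitrarily small perturbations.

| Divergence | Criterion in [2] | This paper |
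|---|---|---|
| Variation distance | $a+b+ab$ | $a+b-ab/2$, exact |
| Cressie-Read, $0\le\theta\le1$ | $a+b$ | $a+b+\theta(\theta-1)ab$, exact |
| Cressie-Read, other $\theta$ | $a+b+\theta(\theta-1)ab$, disjoint groups | the same, exact, any groups |
| J-divergence | $a+b$ (not valid) | $a+b+b\,t(a)$, exact |
| $\chi$-divergence of order $r>1$ | Minkowski bound, disjoint groups | $\Gamma(a,b)$, exact, any groups, strictly smaller for $a,b>0$ |
| Any other $\phi$ | none | $\Gamma(a,b)$, exact |

Table 1: The quantity that must not exceed $\rho$, for radii below the supremum of the divergence. The functions $\Gamma$ and $t$ are defined in Section 3.3.

Radius criteria are composition inequalities for divergences. Sufficient conditions for such inequalities appear in [1, 17]. The upper bounds in the first three rows of Table 1 are known in other language, as the classical coupling bound and as composition of Rényi divergences [14]. Cruz, Calmon and Yu [5] classify the divergences that obey an identity on product measures. Like them, we use that a divergence is affine in the law of the likelihood ratio. Our classification differs because the conditional distributions may vary between groups: the J-divergence is additive on products, yet has no additive criterion. Comparing nested and static risk measures through containment of their dual sets, and the hardness of doing so, are studied in [8].

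Section 2 fixes notation, and Section 3 contains the bounds. Section 4 gives examples and limitations, and Section 5 concludes.

## 2 Basic facts and notation

### 2.1 Multistage DRO

Let $\mathfrak T$ be a finite tree with stages $0,\dots,T$ and leaf set $\Omega$. The nominal distribution $Q$ on $\Omega$ is strictly positive. For a distribution $P$ on $\Omega$, let $P(n)$ be the probability of visiting node $n$. Let $P_n$ be the conditional distribution on the children of $n$.

Given a discrepancy $\Delta$ and radii $\rho_n\ge0$ at the non-leaf nodes, put
$$\mathcal P=\{P:\ \Delta(P_n,Q_n)\le\rho_n\text{ whenever }P(n)>0\}.$$
A policy $\mathbf x$ assigns a decision to each node, subject to constraints involving that node and its parent. Costs may depend on the node, and $\eta_{\mathbf x}(\omega)$ is the total cost along scenario $\omega$. By backward induction, the nested DRO problem has value
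$$z^*=\min_{\mathbf x}\max_{P\in\mathcal P}\mathbb E_P[\eta_{\mathbf x}].\tag{1}$$
We assume that this minimum and those of the subproblems below are finite and attained. No convexity in $\mathbf x$ is assumed.

The discrepancies below are jointly convex and lower semicontinuous. Hence $\mathcal P$ is compact, as a continuous image of a product of compact balls. It is convex because the conditional distributions of a mixture are mixtures of conditional distributions. We write $\Sigma_m$ for the probability simplex in $\mathbb R^m$.

### 2.2 $\phi$-divergences

Let $\phi:(0,\infty)\to[0,\infty)$ be convex and vanish exactly at 1. Put $\phi(0)=\lim_{u\downarrow0}\phi(u)$. For nonnegative vectors $\mu\ll\nu$, not necessarily normalized, let
$$\Delta_\phi(\mu,\nu)=\sum_{i:\nu_i>0}\nu_i\phi(\mu_i/\nu_i).$$
Jensen's inequality in each coordinate gives
$$\Delta_\phi\Big(\sum_k\mu^k,\sum_k\nu^k\Big)\le\sum_k\Delta_\phi(\mu^k,\nu^k),\tag{2}$$
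with equality when the $\nu^k$ have disjoint supports. On probability vectors, $\Delta_\phi$ is at most
$$M:=\phi(0)+\lim_{u\to\infty}\phi(u)/u\in(0,\infty].$$

A *ratio* is a random variable $Y\ge0$ with finitely many values and mean 1. Ratios are exactly the likelihood ratios of pairs $P\ll Q$ on finite sets, and $\Delta_\phi(P,Q)=\mathbb E\phi(Y)$. Let $\mathcal Y_b$ be the set of ratios with $\mathbb E\phi(Y)\le b$. This set is closed under mixing of laws. To *dilute* a ratio is to mix its law with the point mass at 1.

The ratio $Y_\varepsilon$ with values $\varepsilon$ and $1/\varepsilon$ satisfies $\mathbb E\phi(Y_\varepsilon)\to M$ as $\varepsilon\downarrow0$. By dilution, every number in $[0,M)$ is the divergence of a strictly positive ratio.

The Cressie-Read (CR) functions are
$$\phi_\theta(u)=\frac{u^\theta-1-\theta(u-1)}{\theta(\theta-1)},\qquad\theta\in\mathbb R,$$
with limits taken at $\theta=0,1$. The variation distance (VD), the J-divergence and the $\chi$-divergence of order $r>1$ correspond to $|u-1|$, $(u-1)\log u$ and $|u-1|^r$.

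### 2.3 Wasserstein distance

Here the children of each node carry distinct points of a normed space, and $\Delta_W$ is the 1-Wasserstein distance. By Kantorovich duality, $\Delta_W(P,Q)$ is the maximum of $\mathbb E_Pf-\mathbb E_Qf$ over 1-Lipschitz functions $f$.

## 3 Lower bounds for DRO

### 3.1 Dissecting the scenario tree

A *dissection* is a representation $Q=\sum_{g=1}^m\pi_gQ^g$, where the $Q^g$ are distributions on $\Omega$ and all $\pi_g>0$. This includes the disjoint and fixed-scenario constructions of [11, 2].

Let $\mathfrak T_g$ be the subtree of nodes with $Q^g(n)>0$. Subproblem $g$ is problem (1) on $\mathfrak T_g$, with nominal distribution $Q^g$ and radii $b_{g,n}$. Its ambiguity set is $\mathcal P^g$ and its optimal value is $\zeta_g$.

### 3.2 Combining the subgroup values

**Lemma 1. (Containment and separation).** Fix a tree, a dissection and the radii.

(i) Let $p\in\Sigma_m$. Then $p\cdot\zeta\le z^*$ for all costs and constraints if and only if $\sum_gp_gP^g\in\mathcal P$ for all choices of $P^g\in\mathcal P^g$.

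(ii) Fix $P^g\in\mathcal P^g$, $z\in\mathbb R^m$ and $v\in\mathbb R$. Suppose $\sum_gp_gP^g\notin\mathcal P$ for every $p\in\Sigma_m$ with $p\cdot z\ge v$. Then some problem on this tree has $\zeta\ge z$ and $z^*=v$.

*Proof.* (i) Assume the containment, and let $\mathbf x$ be optimal in (1). Its restriction to $\mathfrak T_g$ is feasible, so $\zeta_g\le\mathbb E_{P^g}\eta_{\mathbf x}$ for some $P^g\in\mathcal P^g$. Averaging gives $p\cdot\zeta\le z^*$.

Conversely, if a mixture lies outside $\mathcal P$, separate it strictly from $\mathcal P$ by a vector $\eta$. The problem with a single feasible policy and leaf costs $\eta$ has $p\cdot\zeta>z^*$.

(ii) The compact convex set
$$\Big\{\Big(\sum_gp_gP^g-P,\ p\cdot z\Big):p\in\Sigma_m,\ P\in\mathcal P\Big\}$$
misses the closed ray $\{0\}\times[v,\infty)$. Strong separation gives $\eta$ and $\gamma\ge0$ such that
$$\gamma\,p\cdot z-\sum_gp_g\mathbb E_{P^g}\eta+\mathbb E_P\eta<\gamma v\qquad\text{for all }p,P.$$
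By compactness we may increase $\gamma$ slightly, and then rescale to $\gamma=1$. Add a constant to $\eta$ so that $\max_{P\in\mathcal P}\mathbb E_P\eta=v$. Taking a maximizing $P$ and the $g$th unit vector for $p$ gives $\mathbb E_{P^g}\eta>z_g$. Use $\eta$ as the cost of a single feasible policy. □

### 3.3 Lower-bound criteria for $\phi$-divergences

In this subsection and the next, $T=1$ and we omit the node index. The convolution bound of [2] uses subgroup radii $b_g\le b$ and equals
$$\max\{p\cdot\zeta:\ p\in\Sigma_m,\ \Delta_\phi(p,\pi)\le a\}.$$
Call $(a,b,\rho)$ *valid* if this bound is at most $z^*$ for every two-stage problem, every dissection and all $b_g\le b$. Define
$$H(x,b)=\sup_{Y\in\mathcal Y_b}\mathbb E\phi(xY),\qquad\Gamma(a,b)=\sup_{X\in\mathcal Y_a}\mathbb EH(X,b).\tag{3}$$
The function $H$ is convex and lower semicontinuous in $x\ge0$, and nondecreasing in $b$. Also $H(x,0)=\phi(x)$ and $H(0,b)=\phi(0)$.

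**Proposition 1. (Exact LB criterion for every $\phi$-divergence).** The triple $(a,b,\rho)$ is valid if and only if
$$\Gamma(a,b)\le\rho.$$
If it is not valid, it fails on a disjoint partition into at most three groups of at most three scenarios each. Moreover, for $x,b>0$,
$$H(x,b)=\min\{\alpha+\beta+\lambda b:\ \lambda\ge0,\ \phi(xy)\le\alpha+\beta y+\lambda\phi(y)\ \ \forall y>0\},\tag{4}$$
where $\min\emptyset=\infty$.

The support reduction and the duality in (4) follow the usual arguments for moment problems [9, 7].

*Proof.* Let $P^g\in\mathcal P^g$, with likelihood ratio $Y_g$ relative to $Q^g$, and put $x_g=p_g/\pi_g$. By (2),
$$\Delta_\phi\Big(\sum_gp_gP^g,Q\Big)\le\sum_g\pi_g\mathbb E\phi(x_gY_g)\le\sum_g\pi_gH(x_g,b_g).\tag{5}$$
If $\Delta_\phi(p,\pi)\le a$, the right side is at most $\Gamma(a,b)$. Lemma 1(i) gives sufficiency.

Suppose $\Gamma(a,b)>\rho$. Choose $X\in\mathcal Y_a$, with values $x_g$ and probabilities $\pi_g$, and choose $Y_g\in\mathcal Y_b$, such that $\sum_g\pi_g\mathbb E\phi(x_gY_g)>\rho$. With the values held fixed, maximizing this sum over the probabilities of any one of these variables is a linear program. Its three constraints are total mass, mean and divergence. Passing to basic optimal solutions, one variable at a time, we may assume that each has at most three values.

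Realize the $Y_g$ on disjoint sets and put $p_g=\pi_gx_g$. The first inequality in (5) is then an equality, so the mixture lies outside $\mathcal P$. Lemma 1(i) gives necessity.

In (4), it suffices to consider positive ratios, since $Y$ can be replaced by $(1-\varepsilon)Y+\varepsilon$ with $\varepsilon\downarrow0$. Taking expectations then proves "$\le$". For the converse, let $V(\mu,r)$ be the supremum of $\mathbb E\phi(xY)$ over positive, finitely valued $Y$ with $\mathbb EY=\mu$ and $\mathbb E\phi(Y)\le r$. This function is concave, nondecreasing in $r$, and nonnegative near $(1,b)$. If $V(1,b)=H(x,b)$ is finite, $V$ therefore has a supergradient $(\beta,\lambda)$ there, with $\lambda\ge0$. For every $y>0$,
$$\phi(xy)\le V(y,\phi(y))\le H(x,b)+\beta(y-1)+\lambda(\phi(y)-b).$$
Take $\alpha=H(x,b)-\beta-\lambda b$. □

The next three propositions are proved in Appendix A.

**Proposition 2. (Closed forms).** Let $0\le a,b<M$ and $x>0$.

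(i) For $\phi_\theta$, $\ H(x,b)=\phi_\theta(x)+bx^\theta$ and $\Gamma(a,b)=a+b+\theta(\theta-1)ab$.

(ii) For VD, $\ H(x,b)=|x-1|+b\min\{x,1\}$ and $\Gamma(a,b)=a+b-ab/2$.

(iii) For the J-divergence, $\ H(x,b)=(x-1)\log x+b\max\{x,1\}$ and $\Gamma(a,b)=a+b+b\,t(a)$. Here $t(a)\in[0,1)$ solves
$$2t\log\frac{1+t}{1-t}=a.$$

For the $\chi$-divergence of general order we have no closed form. The following explicit bound already shows that the criterion $(A+B)^r\le\rho$ of [2, Proposition 4] is never exact for positive radii.

**Proposition 3. ($\chi$-divergence of order $r>1$).** Put $A=a^{1/r}$, $B=(1+A)b^{1/r}$ and $s=\max\{r,r/(r-1)\}$. With $\kappa=(2^s-1)^{1/s}-1\in(0,1)$,
$$\Gamma(a,b)\le\big(\max\{A,B\}+\kappa\min\{A,B\}\big)^r.$$

For the J-divergence, $t(a)\sim\sqrt a/2$ as $a\downarrow0$. So a small inter-group radius $a$ uses far more than $a$ of the budget $\rho$. The next result shows that this behavior is typical. Put $\Phi(u)=1+u+\phi(u)$, and consider the condition
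$$\sup_{x,y>0}\frac{\phi(xy)}{\Phi(x)\Phi(y)}<\infty.\tag{S}$$

**Proposition 4. (Classification of the criteria).**

(i) If (S) fails, then $\Gamma(a,b)=\infty$ for all $a,b>0$.

(ii) If (S) holds, then $\Gamma$ is finite and $\Gamma(a,b)\to0$ as $(a,b)\to(0,0)$.

(iii) If (S) holds and $\phi$ is not differentiable at 1, then $\Gamma(a,b)\le b+Ca(1+b)$ for a constant $C$.

(iv) Suppose $\phi$ is differentiable at 1 and is not a multiple of a CR function. Then, for every $b\in(0,M)$,
$$\lim_{a\downarrow0}\frac{\Gamma(a,b)-b}{a}=\infty.$$

Thus, among functions differentiable at 1, a criterion $a+b+\gamma ab\le\rho$ can hold for all radii only for multiples of CR functions. The additive criterion holds exactly for those with $\theta\in[0,1]$. For example, the Jensen–Shannon divergence has no criterion of this form. For $\phi(u)=e^{u-1}-u$, condition (S) fails, so no pair of positive radii is valid.

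### 3.4 Lower-bound criterion for Wasserstein distance

In [2, Proposition 5], the distance $d_{gh}$ between distinct groups is the largest distance between their scenarios, and the criterion is $a+b\le\rho$. No distance between groups is needed.

**Proposition 5. (LB criterion for Wasserstein distance).** If $p\in\Sigma_m$ satisfies
$$\Delta_W\Big(\sum_gp_gQ^g,Q\Big)+\sum_gp_gb_g\le\rho,\tag{6}$$
then $p\cdot\zeta\le z^*$. Every weight vector allowed by [2, Proposition 5] satisfies (6).

*Proof.* For $P^g\in\mathcal P^g$, the triangle inequality and joint convexity give
$$\Delta_W\Big(\sum_gp_gP^g,Q\Big)\le\Delta_W\Big(\sum_gp_gQ^g,Q\Big)+\sum_gp_gb_g.\tag{7}$$
Apply Lemma 1(i).

Now let $y$ be a coupling of $p$ and $\pi$ with $\sum y_{gh}d_{gh}\le a$. Joint convexity bounds the first term of (6) by $\sum y_{gh}\Delta_W(Q^g,Q^h)\le\sum y_{gh}d_{gh}\le a$. The second term is at most $b$. □

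### 3.5 Lower bounds for multistage problems

#### 3.5.1 A bounding scheme for every dissection

**Definition 1. (Cut nodes and admissible radii).** A non-leaf node $n$ is *cut* if $Q^g_n\ne Q_n$ for some $g$ with $n\in\mathfrak T_g$. The subgroup radii are *admissible* if:

- **(A1)** $b_{g,n}=0$ whenever $\mathfrak T_g$ contains a cut node strictly below $n$;
- **(A2)** $b_{g,n}\le\rho_n$ whenever $n$ is not cut.

Every dissection has admissible radii. Where a subgroup has a single child, its radius has no effect and can be set to zero.

At a cut node $n$, sort the groups visiting $n$ into *classes* according to the pair $(Q^g_n,b_{g,n})$. Write $(Q^c,b_c)$ for the pair of class $c$. For $p\in\Sigma_m$, put
$$s_n(p)=\sum_gp_gQ^g(n),\qquad w_c(p)=\frac{\sum_{g\in c}p_gQ^g(n)}{s_n(p)},\qquad\sigma_c=w_c(\pi).$$
Then $Q_n=\sum_c\sigma_cQ^c$. For a $\phi$-divergence, define
$$F_n(w)=\Delta_\phi\Big(\sum_{c:b_c=0}w_cQ^c,\sum_{c:b_c=0}\sigma_cQ^c\Big)+\sum_{c:b_c>0}\sigma_cH(w_c/\sigma_c,b_c).\tag{8}$$
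For the Wasserstein distance, define
$$F_n(w)=\Delta_W\Big(\sum_cw_cQ^c,Q_n\Big)+\sum_cw_cb_c.\tag{9}$$
Let $G_n(p)=s_n(p)\,[F_n(w(p))-\rho_n]$, with $G_n(p)=0$ if $s_n(p)=0$. Our bound is
$$L(z)=\max\{p\cdot z:\ p\in\Sigma_m,\ G_n(p)\le0\text{ for every cut node }n\},\tag{10}$$
where $\max\emptyset=-\infty$.

Each $G_n$ is the perspective of a convex function, composed with a linear map. It is lower semicontinuous, also where $s_n=0$, because $G_n\ge-\rho_ns_n$. So (10) is a convex program in $m$ variables. For VD and the Wasserstein distance, it can be written as a linear program. The point $p=\pi$ is feasible whenever all $b_{g,n}\le\rho_n$.

**Proposition 6. (LB for multistage DRO).** For every dissection with admissible radii, $L(\zeta)\le z^*$.

*Proof.* Let $p$ be feasible, let $P^g\in\mathcal P^g$, and put $P=\sum_gp_gP^g$. At a non-leaf node with $P(n)>0$,
$$P_n=\sum_{g:P^g(n)>0}\frac{p_gP^g(n)}{P(n)}P^g_n.$$
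If $n$ is not cut, then by (A2) every $P_n^g$ lies in the ball of radius $\rho_n$ around $Q_n$. Hence so does $P_n$.

If $n$ is cut, then by (A1) every group visiting $n$ has radius zero at all ancestors of $n$. Thus $P^g(n)=Q^g(n)$ for all $g$, and $P_n=\sum_cw_c(p)P^c$. Here $P^c$ is an average of the $P^g_n$ with $g\in c$, so $\Delta(P^c,Q^c)\le b_c$. In particular, $P^c=Q^c$ when $b_c=0$.

In the $\phi$-divergence case, apply (2), with all zero-radius classes forming one summand. In the Wasserstein case, apply (7). Either way,
$$\Delta(P_n,Q_n)\le F_n(w(p))\le\rho_n.$$
So $P\in\mathcal P$, and Lemma 1(i) applies. □

**Corollary 1. (Comparison with the convolution schemes).** Suppose the radii at each modified stage satisfy $\Gamma(a,b)\le\rho$, or $a+b\le\rho$ in the Wasserstein case. With the same subproblems, $L(\zeta)$ is at least the multi-level bound of [2]. If no node other than the root is cut, it is also at least the first-level bound.

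*Proof.* Suppose no node other than the root is cut, and let $p$ lie in the inter-group ball. If the root is uncut, (10) has no constraint besides $p\in\Sigma_m$. Otherwise, (2) and convexity of $H(\cdot,b)$ give
$$F_{\rm root}(w(p))\le\sum_g\pi_gH(p_g/\pi_g,b)\le\Gamma(a,b).$$
For the Wasserstein distance, use Proposition 5. So $p$ is feasible in (10).

In the multi-level scheme, each group is a single path down to a stage $\tau-1$. There it takes a subset of the children with their complete subtrees. Setting the radii along the path to zero leaves the subproblem unchanged and makes the radii admissible.

The nested convolution maximizes $p\cdot\zeta$ over products $p$ of conditional weights from the inter-group balls. At cut nodes before stage $\tau-1$, the classes are the children, and $F_n(w)=\Delta(w,Q_n)\le\rho_n$ for these weights. At stage $\tau-1$, the first paragraph applies conditionally. So every such $p$ is feasible. □

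#### 3.5.2 Optimality of the bounding scheme

Like the convolution bound, (8) does not use the probabilities inside a class of positive radius. The next definition describes what is left unspecified.

**Definition 2. (Replica).** A *replica* of a dissection is obtained by altering each group $g$ only below the cut nodes $n$ with $b_{g,n}>0$, including the distribution $Q^g_n$. The weights $\pi$, the cut nodes, their classes, and the radii at surviving nodes must stay the same. The new tree is the union of the altered groups, and new nodes have radius zero.

For a $\phi$-divergence, all replicas have the same program (10).

**Proposition 7. (Optimality of the LB).** Fix a dissection with admissible radii, a vector $z\in\mathbb R^m$ and a real number $v>L(z)$.

(i) For every $\phi$-divergence, some problem on a replica has $\zeta\ge z$ and $z^*=v$.

(ii) Let $\phi$ be a CR function. Suppose that at each cut node, every class with $b_c>0$ has support disjoint from the other classes, and some distribution on that support has divergence exactly $b_c$ from $Q^c$. Then (i) holds on the original tree and dissection.

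(iii) For the Wasserstein distance and any $\varepsilon>0$, the conclusion of (i) holds on a replica in which each $Q^c$ moves by at most $\varepsilon$ in $\Delta_W$.

Consequently, for a $\phi$-divergence, any nondecreasing function $\Lambda$ such that $\Lambda(\zeta)\le z^*$ for all problems on all replicas satisfies $\Lambda\le L$. No convexity or continuity of $\Lambda$ is required. Under (ii), the same holds even for rules designed for the given tree.

*Proof.* Put $K=\{p\in\Sigma_m:p\cdot z\ge v\}$. By Lemma 1(ii), it suffices to find a replica and distributions $P^g\in\mathcal P^g$ such that
$$\sum_gp_gP^g\notin\mathcal P\qquad\text{for every }p\in K.\tag{11}$$
This is trivial if $K$ is empty. Otherwise, $\max_nG_n>0$ on $K$. The difficulty is that one choice of the $P^g$ must work for all $p\in K$.

(i) *Choosing the ratios.* For a cut node $n$, let $\mathbf Y=(Y_c)$ list one ratio $Y_c\in\mathcal Y_{b_c}$ for each class of positive radius. Define $F_{n,\mathbf Y}$ and $G_{n,\mathbf Y}$ by replacing $H(x,b_c)$ in (8) with $\mathbb E\phi(xY_c)$. The $G_{n,\mathbf Y}$ are closed convex functions, finite at $\pi$, and $\sup_{\mathbf Y}G_{n,\mathbf Y}=G_n$.

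We use the following case of [15, Theorem 21.3]. If a family of closed proper convex functions is nowhere simultaneously nonpositive on a nonempty compact convex set, then some finite nonnegative combination of them is positive on the whole set.

Apply this to the functions $G_{n,\mathbf Y}$ on $K$. Each is affine in the laws of the $Y_c$, and each $\mathcal Y_{b_c}$ is closed under mixing. So the terms belonging to one node can be merged into a single term. We obtain one list $\mathbf Y_n$ per cut node, and numbers $\lambda_n\ge0$, with $\sum_n\lambda_nG_{n,\mathbf Y_n}>0$ on $K$. At nodes that do not occur, take constant ratios. Hence
$$\max_nG_{n,\mathbf Y_n}(p)>0\qquad\text{for all }p\in K.\tag{12}$$

*Building the replica.* Consider a cut node $n$ and a class $c$ with $b_c>0$. In every group of $c$, remove everything below $n$. Attach one new child for each value $y$ of $Y_{n,c}$, with conditional probability $\Pr(Y_{n,c}=y)$, and continue it by a single path to stage $T$. The new nodes are shared by the groups of $c$ and are used by no other group.

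By (A1), no cut node is removed from any group. So these operations do not interfere with each other, and $Q^g(n')$ is unchanged at every cut node $n'$. At a surviving uncut node, the remaining groups still share one conditional distribution, so it stays uncut. A modified cut node had at least two classes, and each class of positive radius now has its own children. So it stays cut, with the same classes. The result is a replica.

Let $P^g$ have conditional probabilities $y\Pr(Y_{n,c}=y)$ at its modified nodes, and nominal ones elsewhere. Then $P^g\in\mathcal P^g$. Put $P=\sum_gp_gP^g$. At each cut node, $P(n)=s_n(p)$. When this is positive, the equality case of (2) shows that the conditional divergence at $n$ in the replica equals $F_{n,\mathbf Y_n}(w(p))$. Thus (12) implies (11).

(ii) For each class of positive radius, choose $P^c$ with divergence exactly $b_c$. Its ratio satisfies $\mathbb E\phi(xY_c)=H(x,b_c)$ for every $x$, by identity (13) in Appendix A.1. Use these conditional distributions, and nominal ones elsewhere. By disjointness, the conditional divergence of the mixture at each visited cut node equals $F_n(w(p))$. This gives (11).

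(iii) Let $D$ bound the diameter of the children of every cut node, and take $R\ge D$ large. At each cut node having a class of positive radius, add a child $*$ at distance $R$ from the set of old children. Continue it by a single path. For the classes with $b_c>0$, put
$$\tilde Q^c=(1-R^{-2})Q^c+R^{-2}\delta_*,\qquad P^c=(1-\gamma_c)\tilde Q^c+\gamma_c\delta_*,\qquad\gamma_c=\frac{b_c}{R+D}.$$
For large $R$, the $\tilde Q^c$ define a replica, and $\Delta_W(\tilde Q^c,Q^c)\le(R+D)/R^2\le\varepsilon$. Also $\Delta_W(P^c,\tilde Q^c)\le b_c$. Let $P^g$ use the $P^c$ at these nodes, and nominal distributions elsewhere.

Given $w$, choose an optimal Kantorovich potential $f$ for the first term of (9), normalized so that $0\le f\le D$. Setting $f(*)=R$ keeps it 1-Lipschitz. For $b_c>0$,
$$\mathbb E_{\tilde Q^c}f=\mathbb E_{Q^c}f+O(1/R),\qquad\mathbb E_{P^c}f=\mathbb E_{Q^c}f+b_c+O(1/R),$$
uniformly in $w$. So at each visited cut node, the mixture is at distance at least $F_n(w(p))-O(1/R)$ from the new nominal distribution.

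By compactness and lower semicontinuity, $\max_nG_n\ge\delta$ on $K$ for some $\delta>0$. Since $s_n\le1$, every $p\in K$ has a visited cut node with $F_n(w(p))\ge\rho_n+\delta$. Thus (11) holds for large $R$. □

## 4 Examples and limits of scenario grouping

### 4.1 Comparison with the earlier bounds

**Example 1. (J-divergence).** Take two disjoint groups of two scenarios each. Let $\pi=(\frac14,\frac34)$, $p=(\frac34,\frac14)$, and
$$Q^1=(\tfrac9{10},\tfrac1{10}),\quad P^1=(\tfrac12,\tfrac12),\quad Q^2=(\tfrac12,\tfrac12),\quad P^2=(\tfrac9{10},\tfrac1{10}).$$
The inter-group divergence is $a=\log3$, and both intra-group divergences equal $b=\frac45\log3$. The mixtures are $Q=(9,1,15,15)/40$ and $P=(15,15,9,1)/40$. Their divergence is $\log5+\frac25\log3$, which exceeds $a+b$ because $5^5>3^7$. By Lemma 1(i), the criterion of [2, Proposition 3] does not guarantee an LB.

**Example 2. (Wasserstein distance).** Take four equally likely points on the line, grouped as $\{0,D\}$ and $\{1,D+1\}$, with $D\ge2$. Let $\rho=1/2$, and let the cost be 0 on the first group and 1 on the second. Then $z^*=1$. With zero subgroup radii, $p=(0,1)$ satisfies (6), so $L(\zeta)=1$. The bound of [2] is at most $\frac12+\frac1{2(D+1)}$, which tends to the risk-neutral value as $D$ grows.

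**Example 3. (A fixed scenario in a multistage tree).** Take a binary tree with $T=2$, uniform probabilities, and VD radius $1/2$ at every node. There is one policy, with leaf costs $(1,-3,0,0)$. Both stage-1 nodes have worst-case cost zero, so $z^*=0$.

Fix the first scenario. This gives groups $\{1,2\}$, $\{1,3\}$ and $\{1,4\}$, each with weight $1/3$ and probabilities $(\frac14,\frac34)$. The multi-level scheme does not apply.

The first-level scheme with $(a,b)=(\frac12,0)$ has subgroup values $(-1,\frac14,\frac14)$. It lowers the first weight to $1/12$ and returns $7/48>z^*$.

In our scheme, zero subgroup radii give $\zeta=(-2,\frac14,\frac14)$. The weights $p=(\frac19,\frac49,\frac49)$ produce the leaf distribution $(\frac14,\frac1{12},\frac13,\frac13)$ and are feasible in (10). Hence $L(\zeta)=0=z^*$.

### 4.2 Limits of the approach

Without (A1), the subgroup values may carry no information about $z^*$.

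**Proposition 8. (Condition (A1) cannot be dropped).** Fix any $\phi$, a root radius $\rho_1\ge0$, a radius $0\le\rho_2<M$ at the stage-1 nodes, and a subgroup root radius $b>0$. There are a tree with $T=2$ and a disjoint partition into groups of equal size with the following property. For every $N$, some problem on this tree has $z^*=0$ and $\zeta_g\ge N$ for all $g$.

*Proof.* Let $U$ be uniform on $\{1,\dots,m\}$. As $m\to\infty$,
$$\Delta_\phi(\delta_1,U)=\frac{\phi(m)}m+\frac{m-1}m\phi(0)\to M.$$
Fix $m\ge2$ for which this exceeds $\rho_2$. By compactness, $u:=\max\{P_1:\Delta_\phi(P,U)\le\rho_2\}<1$.

Give the root children $0,1,\dots,m$, with probabilities $1-\varepsilon,\varepsilon/m,\dots,\varepsilon/m$. Each child $i$ has $m$ equally likely leaves $(i,j)$. Leaf $(0,j)$ costs zero. For $i\ge1$, leaf $(i,j)$ costs $\mathbf 1\{i=j\}-u$. Every stage-1 node has worst-case cost zero, so $z^*=0$.

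Let group $g$ consist of the leaves $(i,g)$, $i=0,\dots,m$. Let $S$ put mass $(1+u)/2$ on $g$ and spread the rest equally over the other indices in $\{1,\dots,m\}$. The root distribution $(1-\varepsilon,\varepsilon S)$ has divergence $\varepsilon\Delta_\phi(S,U)$, which is at most $b$ for small $\varepsilon$. Hence $\zeta_g\ge\varepsilon(1-u)/2>0$ for every $g$. Scaling the costs completes the proof. □

One could also ask for an exact radius test that uses all the probabilities inside the groups. The following result, proved in Appendix A.4, shows that such a test is hard in general.

**Proposition 9. (Hardness for a given dissection).** For VD and $T=1$, it is coNP-hard to decide whether given radii make the convolution an LB for all costs on a given disjoint partition. Probabilities and radii are rationals written in binary.

## 5 Conclusions

The condition $\Gamma(a,b)\le\rho$ describes exactly which radii make the two-stage convolution a lower bound on all instances. Among divergences differentiable at 1, its simple form is special to the CR family. In the multistage setting, program (10) applies to every dissection with admissible radii and is optimal in the sense of Proposition 7.

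These results concern how to combine subproblems once the groups and radii are chosen. How to choose them, and how large the gains are on practical instances, are not settled here.

## A Proofs

### A.1 Proof of Proposition 2 (closed forms)

A ratio of finite divergence can take the value zero only if $\phi(0)<\infty$. In those cases, the formulas for $H$ also hold at $x=0$.

(i) Direct substitution gives, also for $\theta=0,1$,
$$\mathbb E\phi_\theta(xY)=\phi_\theta(x)+x^\theta\,\mathbb E\phi_\theta(Y).\tag{13}$$
The divergence $b$ is attained, which gives $H$. Since $\mathbb EX^\theta=1+\theta(\theta-1)\mathbb E\phi_\theta(X)$,
$$\mathbb EH(X,b)=b+\big(1+\theta(\theta-1)b\big)\mathbb E\phi_\theta(X).$$
The coefficient is positive: this is clear for $\theta\notin(0,1)$, and otherwise $b<M=1/(\theta(1-\theta))$. Taking $\mathbb E\phi_\theta(X)=a$ gives $\Gamma$.

(ii) We use $|u-1|=u+1-2\min\{u,1\}$ and $\min\{xy,1\}\ge\min\{x,1\}\min\{y,1\}$. For $Y\in\mathcal Y_b$, we have $\mathbb E\min\{Y,1\}\ge1-b/2$. Therefore
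$$\mathbb E|xY-1|\le x+1-(2-b)\min\{x,1\}=|x-1|+b\min\{x,1\}.$$
Dilute $Y_\varepsilon$ so that it keeps weight $b/2$. The result lies in $\mathcal Y_b$. As $\varepsilon\downarrow0$, the left side tends to $(1-b/2)|x-1|+(b/2)(1+x)$, which equals the right side. Finally, $\mathbb EH(X,b)=b+(1-b/2)\mathbb E|X-1|$, which gives $\Gamma$.

(iii) We have
$$\mathbb E\phi(xY)=\phi(x)+x\,\mathbb E[Y\log Y]+\mathbb E[-\log Y].$$
The last two expectations are nonnegative and sum to $\mathbb E\phi(Y)$. This gives the upper bound on $H$.

For the ratio with values $1/2$ and $k$, the first expectation tends to infinity with $k$, while the second is at most $\log2$. After dilution to divergence $b$, the pair tends to $(b,0)$. Starting from the values $1/k$ and $2$ gives $(0,b)$ instead. So the bound on $H$ is exact.

Put $t=\mathbb E(X-1)_+$, so that $\mathbb EH(X,b)=\mathbb E\phi(X)+b(1+t)$. It remains to bound $t$; the inequality needed is due to Gilardoni [6]. If $t>0$, let $q=\Pr(X>1)$. Jensen's inequality on $\{X>1\}$ and on its complement gives
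$$\mathbb E\phi(X)\ge t\int_q^{q+t}\frac{du}{u(1-u)}\ge2t\log\frac{1+t}{1-t}.$$
The second step holds because the integrand is convex and symmetric about $1/2$. Hence $t\le t(a)$. For $t=t(a)$, the likelihood ratio of $(\frac{1+t}2,\frac{1-t}2)$ relative to $(\frac{1-t}2,\frac{1+t}2)$ has divergence $a$ and attains this bound. □

### A.2 Proof of Proposition 3 ($\chi$-divergence)

Let $X\in\mathcal Y_a$, and let the conditional law of $Y$ given each value of $X$ lie in $\mathcal Y_b$. Write $XY-1=U+V$, with $U=X-1$ and $V=X(Y-1)$. In the $L^r$ norm, $\|U\|\le A$ and $\|V\|\le\|X\|b^{1/r}\le B$. Also $\mathbb E[V\mid X]=0$.

The claim is clear if $U$ or $V$ vanishes. Otherwise, put $u=U/\|U\|$ and $v=V/\|V\|$. Conditional expectation is a contraction, so
$$\|u-v\|\ge\|\mathbb E[u-v\mid X]\|=\|u\|=1.$$
Clarkson's inequalities [4] state that unit vectors of $L^r$ satisfy $\|u+v\|^s+\|u-v\|^s\le2^s$. Hence $\|u+v\|\le1+\kappa$.

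Let $\mu\le\nu$ be the two numbers $\|U\|$ and $\|V\|$. Then $\|U+V\|\le\mu\|u+v\|+(\nu-\mu)\le\nu+\kappa\mu$. This expression is nondecreasing in both norms, which proves the claim. □

### A.3 Proof of Proposition 4 (classification)

When $\phi(0)<\infty$, the pointwise bounds on $\phi(xy)$ below extend to zero values by continuity. Otherwise zero values do not occur.

(i) For $x>0$, take the ratio supported on $\{x,1/2\}$ if $x\ge1$, and on $\{x,2\}$ if $x<1$. It takes the value $x$ with probability $q\ge1/(2(1+x))$. With $k=\phi(1/2)+\phi(2)$, its divergence is at most
$$q\phi(x)+k\le(1+2k)q\Phi(x).$$
Put $c_a=\min\{1/2,a/(1+2k)\}$. Dilute this ratio so that it keeps weight $c_a/(q\Phi(x))\le1$. The result lies in $\mathcal Y_a$ and equals $x$ with probability at least $c_a/\Phi(x)$. Doing the same for $y$ and $b$ gives
$$\Gamma(a,b)\ge c_ac_b\frac{\phi(xy)}{\Phi(x)\Phi(y)}\qquad\text{for all }x,y>0.$$

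(ii) Given $\varepsilon>0$, choose $\delta\in(0,1)$ such that $\phi(xy)\le\varepsilon$ when $|x-1|,|y-1|\le\delta$. Convexity and positivity of $\phi$ give $\Phi(u)\le C_\delta\phi(u)$ for $|u-1|>\delta$. By (S), there is a constant $C_\varepsilon$ with
$$\phi(xy)\le\varepsilon+C_\varepsilon\big(\phi(x)\Phi(y)+\Phi(x)\phi(y)\big).$$
Thus $\Gamma(a,b)\le\varepsilon+C_\varepsilon\big(a(2+b)+b(2+a)\big)$, which proves both claims.

(iii) Subtract $d(u-1)$ from $\phi$, where $d$ is the midpoint of its subdifferential at 1. This changes neither $\Gamma$ nor the validity of (S). We may therefore assume $\phi(u)\ge c|u-1|$ for some $c>0$.

For $|x-1|\le1/2$, convexity in $x$ and (S) give
$$\phi(xy)\le\phi(y)+2|x-1|\max\{\phi(y/2),\phi(3y/2)\}\le\phi(y)+C'\phi(x)\Phi(y).$$
For $|x-1|>1/2$, the same final bound follows from (S) and $\Phi(x)\le C_{1/2}\phi(x)$, after enlarging $C'$. Taking expectations gives $\Gamma(a,b)\le b+C'a(2+b)$.

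(iv) Here $\phi'(1)=0$. Put $\psi(y)=y\phi'_+(y)$, where $\phi'_+$ is the right derivative. We first show that $\mathbb E\psi(Y)$ is not constant over the positive ratios with $\mathbb E\phi(Y)=b$.

Suppose it is constant, and write the constant as $\theta b$. Then $h=\psi-\theta\phi$ satisfies $h(1)=0$, and $\mathbb Eh(Y)=0$ whenever $\mathbb E\phi(Y)=b$. By dilution, $\mathbb Eh(Y)=0$ also holds when $\mathbb E\phi(Y)>b$. Such positive ratios exist because $b<M$. Mixing with one of them extends the identity to ratios with $\mathbb E\phi(Y)<b$.

Apply the identity to the ratio with values $y_1<1<y_2$. It gives $h(y_1)/(y_1-1)=h(y_2)/(y_2-1)$. Hence, for a constant $c$,
$$y\phi'_+(y)=\theta\phi(y)+c(y-1),\qquad\phi(1)=0.$$
In particular $\phi'_+$ is continuous, so $\phi$ is continuously differentiable. The unique solution of this linear initial-value problem is $c\phi_\theta$. This contradicts the hypothesis.

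We can therefore choose positive ratios $Y,Y'$ of divergence $b$ with $d:=\mathbb E\psi(Y)-\mathbb E\psi(Y')>0$. Let $X=1\pm\varepsilon$ with equal probabilities. Its divergence $a_\varepsilon$ increases continuously from zero, and $a_\varepsilon=o(\varepsilon)$. The subgradient inequality gives $\phi((1\pm\varepsilon)y)\ge\phi(y)\pm\varepsilon\psi(y)$. Therefore
$$\Gamma(a_\varepsilon,b)\ge\tfrac12\mathbb E\phi((1+\varepsilon)Y)+\tfrac12\mathbb E\phi((1-\varepsilon)Y')\ge b+\tfrac12d\varepsilon.$$
Dividing by $a_\varepsilon$ proves the claim. □

### A.4 Proof of Proposition 9 (hardness)

Take an instance of the NP-complete problem PARTITION, given by positive integers $k_i$ with even sum $S$. Let the first group have probabilities $q_i=k_i/S$, and let the second be a single scenario. Put
$$\pi=(\tfrac12,\tfrac12),\qquad a=\tfrac12,\qquad b=1,\qquad\rho=1-\tfrac1{2S}.$$
A mixture has weight $p\in[\frac14,\frac34]$ on the first group, and a conditional distribution $P$ there with $\sum_i|P_i-q_i|\le1$. Its VD from the nominal distribution is $2-2O$, where
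$$O=\sum_i\min\{pP_i,q_i/2\}+\min\{1-p,1/2\}.$$
By Lemma 1(i), the convolution is always an LB exactly when $O\ge\frac12+\frac1{4S}$ for all such $p$ and $P$. Since $O$ is concave in $p$, only the endpoints matter.

At $p=1/4$, the inequality $\sum_i\min\{P_i,q_i\}\ge1/2$ gives $O\ge5/8$. This suffices because $S\ge2$. At $p=3/4$,
$$O=\tfrac14+\tfrac12\min_I\big[\tfrac32P(I)+1-q(I)\big],\qquad P(I)\ge\big(q(I)-\tfrac12\big)_+,$$
where $I$ ranges over subsets of the first group.

If no subset has $q(I)=1/2$, then $|q(I)-1/2|\ge1/S$ for all $I$. The bracket is then at least $\frac12+\frac1{2S}$, and the required inequality holds. If some subset has $q(I)=1/2$, take $P=q(\cdot\mid I^c)$. This distribution is allowed and gives $O\le1/2$. So the radii give an LB for all costs exactly when the PARTITION instance has no solution. □
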